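\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}

\title{A Short Convergence Proof for the Vector Proximal Point Method on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bento, Ferreira and Pereira showed that the proximal point method for a cone-convex function on a Hadamard manifold is well defined and converges to a weakly efficient point. We prove their theorem without subgradients, normal cones, multipliers or tangent vectors. One comparison along a geodesic gives both the convergence of the iterates and the weak efficiency of their limit. It also shows that the boundedness of the proximal parameters $\lambda_k$ can be relaxed to $\sum_k 1/\lambda_k=+\infty$.\\

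\noindent
{\bf Keywords:} Proximal point method; Vector optimization; Weak efficiency; Hadamard manifolds.

\noindent
{\bf AMS:} 90C29, 90C25, 65K05, 53C21.
\end{abstract}

\section{Introduction}

The proximal point method for a scalar convex function was carried from linear spaces to Hadamard manifolds by Ferreira and Oliveira \cite{FO2002}, and to metric spaces of nonpositive curvature by Ba\v{c}\'ak \cite{Bacak2013}. Its vector version in Hilbert spaces is due to Bonnel et al.\ \cite{BIS2005}, and a variant with a max-type scalarization is due to Bento et al.\ \cite{BCNS2014}. Bento, Ferreira and Pereira \cite{BFP2015} formulated this variant for Hadamard manifolds and general ordering cones, and proved that it converges to a weakly efficient point \cite[Theorem~3.1]{BFP2015}.

The analyses in \cite{BCNS2014, BFP2015, BIS2005} start from a first-order optimality condition for the scalarized subproblem. Later papers, which also cover nonconvex multiobjective problems, use instead conditions of Fritz John type for the vector subproblem; see \cite{BCLMS2024, BCLSS2018} in linear spaces and \cite{BCM2018} on manifolds. The present paper proves \cite[Theorem~3.1]{BFP2015} with no first-order condition. The proof rests on one fact: {\it if a point $q$ dominates the new iterate with a margin $\delta\geq0$, then the $k$th step has reduced the squared distance to $q$ by at least $2\delta/\lambda_k$}. The case $\delta=0$ gives convergence. A point strictly dominating the limit would have the same margin $\delta>0$ at every step, and its squared distance to the iterates would become negative.

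The closest earlier argument is scalar. Comparing the new iterate with the points of a geodesic, and summing the resulting inequalities, is the technique of Ba\v{c}\'ak \cite[proof of Theorem~1.4]{Bacak2013}; in Hilbert spaces the inequality appears in G\"uler \cite{Guler1991}. Summed distance estimates are also used for Euclidean multiobjective proximal gradient methods, by Tanabe et al.\ \cite{TFY2023}, who derive them from multipliers, and by Fan et al.\ \cite{FTY2026}. Our passage from monotone distances to convergence is the usual Fej\'er argument, as in \cite{BFP2015, BIS2005}. What we add is the statement of the estimate in terms of the cone order, with a margin that can be chosen independently of $k$. In this form it is unaffected by the changes of scalarization and of constraint set from one step to the next, and weak efficiency needs no separate analysis.

Section~\ref{ssec1} lists the geometric facts that we use, and Section~\ref{sec2} recalls the problem and the method. The theorem and its proof occupy Section~\ref{sec3}. Section~\ref{sec4} compares the proof with the earlier ones and records what else it yields.

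\subsection{Notation and Terminology}\label{ssec1}

Throughout, $M$ is a finite-dimensional {\it Hadamard manifold}, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature, and $d$ is its distance. We need two textbook facts; see \cite{BH1999} and \cite[Section~1.2]{Bacak2013}. First, closed bounded subsets of $M$ are compact. Second, any $p,q\in M$ are joined by a unique geodesic $\gamma:[0,1]\to M$ with $\gamma(0)=p$ and $\gamma(1)=q$, and
\begin{equation}\label{eq:cat}
d^2(\gamma(t),x)\leq(1-t)\,d^2(p,x)+t\,d^2(q,x)-t(1-t)\,d^2(p,q),\qquad x\in M,\quad t\in[0,1].
\end{equation}
A subset of $M$ is {\it convex} if it contains the geodesic joining any two of its points. A real function on $M$ is ({\it strictly}) {\it convex} if it is so along every nonconstant geodesic. By \eqref{eq:cat}, the function $d^2(\cdot,x)$ is strictly convex. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always refer to the Euclidean space $\mathbb{R}^m$.

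\section{The Vector Problem and the Proximal Point Method}\label{sec2}

This section recalls the setting of \cite{BFP2015}. Fix a closed, convex, pointed cone $C\subset\mathbb{R}^m$ with nonempty interior. Write $y\preceq_C y'$ when $y'-y\in C$, and $y\prec_C y'$ when $y'-y\in\inte C$. Given a continuous function $F:M\to\mathbb{R}^m$, we seek a {\it weakly efficient point}, namely a point $\bar p\in M$ such that no $q\in M$ satisfies $F(q)\prec_C F(\bar p)$. The cone is described as follows.
\begin{description}
\item[{\bf (A1)}] $C=\{y\in\mathbb{R}^m:\langle y,z\rangle\geq0\text{ for all }z\in Z\}$, where $Z\subset\mathbb{R}^m\setminus\{0\}$ is compact.
\end{description}
For $k=0,1,\ldots$, choose $\lambda_k>0$ and $e^k\in\inte C$ with $\|e^k\|=1$, and put
$$
f_k(y):=\max_{z\in Z}\frac{\langle y,z\rangle}{\langle e^k,z\rangle},\qquad y\in\mathbb{R}^m.
$$
The denominators are positive, because $e^k-\varepsilon z\in C$ for small $\varepsilon>0$, so that $\langle e^k,z\rangle\geq\varepsilon\|z\|^2$. Thus $f_k$ is the maximum of a compact family of linear functions, each nonnegative on $C$ and equal to $1$ at $e^k$. Consequently $f_k$ is continuous and convex, and
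\begin{equation}\label{eq:fk}
y\preceq_C y'\ \Longrightarrow\ f_k(y)\leq f_k(y'),\qquad\qquad f_k(y+se^k)=f_k(y)+s,\quad s\in\mathbb{R}.
\end{equation}
Starting from any $p^0\in M$, the {\it proximal point method} sets
\begin{equation}\label{eq:alg}
p^{k+1}:=\argmin_{p\in\Omega_k}\varphi_k(p),\qquad \Omega_k:=\{p\in M:F(p)\preceq_C F(p^k)\},
\end{equation}
where
$$
\varphi_k(p):=f_k\Big(F(p)+\frac{\lambda_k}{2}d^2(p,p^k)e^k\Big)=f_k(F(p))+\frac{\lambda_k}{2}d^2(p,p^k).
$$
Each $\Omega_k$ is closed and contains $p^k$, and $\Omega_{k+1}\subset\Omega_k$ because $p^{k+1}\in\Omega_k$.

\section{Convergence Analysis}\label{sec3}

The theorem involves two further notions from \cite{BFP2015}. The function $F$ is {\it $C$-convex} if
$$
F(\gamma(t))\preceq_C(1-t)F(\gamma(0))+tF(\gamma(1)),\qquad t\in[0,1],
$$
for every geodesic $\gamma:[0,1]\to M$. The role played in the scalar theory by the existence of a minimizer is taken by the next assumption.
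\begin{description}
\item[{\bf (A2)}] The set $\bar\Omega:=\bigcap_{k\geq0}\Omega_k$ is nonempty.
\end{description}

\begin{remark}
In \cite{BFP2015}, $F$ is continuously differentiable and $\{\lambda_k\}$ is bounded. A bounded sequence of positive numbers satisfies $\sum_k1/\lambda_k=+\infty$, so the statement below contains \cite[Theorem~3.1]{BFP2015}.
\end{remark}

\begin{theorem}\label{th:main}
Let $F:M\to\mathbb{R}^m$ be continuous and $C$-convex, and suppose that {\bf (A1)} holds. Then \eqref{eq:alg} defines a unique sequence $\{p^k\}$. If, moreover, {\bf (A2)} holds and $\sum_k1/\lambda_k=+\infty$, then $\{p^k\}$ converges to a weakly efficient point.
\end{theorem}

\begin{proof}
{\it Well-definedness.} Let $p^k$ be given. Since $F$ is $C$-convex and $f_k$ is convex and monotone, the closed set $\Omega_k$ and the continuous function $g:=f_k\circ F$ are convex. Let $b$ be the maximum of $g(p^k)-g$ on the closed unit ball centered at $p^k$. Convexity along the geodesic from $p^k$ to $p$ gives $g(p)\geq g(p^k)-b\,d(p,p^k)$ whenever $d(p,p^k)\geq1$. Hence $\varphi_k$ has compact sublevel sets and attains its minimum on $\Omega_k$. The minimizer is unique because $\varphi_k$ is strictly convex.

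\medskip
{\it The estimate.} We claim that, for all $k\geq0$, $q\in M$ and $\delta\geq0$,
\begin{equation}\label{eq:key}
F(q)+\delta e^k\preceq_C F(p^{k+1})\quad\Longrightarrow\quad \frac{2\delta}{\lambda_k}\leq d^2(q,p^k)-d^2(q,p^{k+1}).
\end{equation}
Let $\gamma$ be the geodesic from $p^{k+1}$ to $q$, and let $t\in(0,1]$. The hypothesis and $C$-convexity give $F(\gamma(t))\preceq_C F(p^{k+1})-t\delta e^k$. Thus $\gamma(t)\in\Omega_k$ and, by \eqref{eq:fk}, $f_k(F(\gamma(t)))\leq f_k(F(p^{k+1}))-t\delta$. Using first $\varphi_k(p^{k+1})\leq\varphi_k(\gamma(t))$ and then \eqref{eq:cat}, we obtain
\begin{equation}\label{eq:comp}
\frac{2t\delta}{\lambda_k}\leq d^2(\gamma(t),p^k)-d^2(p^{k+1},p^k)\leq t\,d^2(q,p^k)-t(1-t)\,d^2(q,p^{k+1}).
\end{equation}
Dividing by $t$ and letting $t\to0$ proves \eqref{eq:key}.

\medskip
{\it Convergence.} By \eqref{eq:key} with $\delta=0$, the sequence $\{d(q,p^k)\}$ is nonincreasing for every $q\in\bar\Omega$. By {\bf (A2)}, $\{p^k\}$ is therefore bounded and has a cluster point $\bar p$. Each closed set $\Omega_k$ contains all $p^j$ with $j\geq k$, so $\bar p\in\bar\Omega$. Then $\{d(\bar p,p^k)\}$ is nonincreasing and has a subsequence tending to $0$, whence $p^k\to\bar p$.

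\medskip
{\it Weak efficiency.} Suppose that $F(q)\prec_C F(\bar p)$ for some $q\in M$. Then $C$ contains a closed ball of some radius $\delta>0$ centered at $F(\bar p)-F(q)$. Since $\|e^k\|=1$ and $\bar p\in\bar\Omega$,
$$
F(q)+\delta e^k\preceq_C F(\bar p)\preceq_C F(p^{k+1}),\qquad k=0,1,\ldots.
$$
Summing \eqref{eq:key} over $k$ gives $2\delta\sum_k1/\lambda_k\leq d^2(q,p^0)<+\infty$, a contradiction.
\end{proof}

\section{Final Remarks}\label{sec4}

The proof in \cite{BFP2015} applies the subdifferential sum rule on $M$ to write each step in terms of a subgradient of $f_k\circ F$ and a normal vector to $\Omega_k$. It inserts this expression into the cosine inequality to obtain Fej\'er monotonicity. For weak efficiency it then needs a second chain of subgradient inequalities, and a limit involving a maximizer $z\in Z$ that depends on $k$. The Fritz John approach requires a multiplier rule and the extraction of convergent subsequences of multipliers and subgradients; see, for instance, \cite[Theorems~3 and~5]{BCLMS2024}. In the convex case all of this is replaced by the single line \eqref{eq:comp}. As nothing about $M$ was used beyond Section~\ref{ssec1}, the proof holds word for word in any CAT(0) space whose closed bounded sets are compact.

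The scalarization serves only to select the next iterate. Suppose that, as in \cite{BIS2005}, $p^{k+1}$ is an arbitrary weakly efficient point of $F_k:=F+\frac{\lambda_k}{2}d^2(\cdot,p^k)e^k$ on $\Omega_k$. If the first inequality in \eqref{eq:comp} failed, we would have
$$
F_k(p^{k+1})-F_k(\gamma(t))\in C+se^k\subset\inte C,\qquad s:=t\delta-\frac{\lambda_k}{2}\big(d^2(\gamma(t),p^k)-d^2(p^{k+1},p^k)\big)>0,
$$
contrary to the choice of $p^{k+1}$. Minimality was used nowhere else, so the convergence assertion of Theorem~\ref{th:main} holds for every such sequence.

Finally, the condition on $\{\lambda_k\}$ cannot be weakened. Take $M=\mathbb{R}$, $C=\mathbb{R}_+$, $F(p)=|p|^2/2$ and $p^0=1$. Then $0\in\bar\Omega$ and $p^n=\prod_{k<n}(1+1/\lambda_k)^{-1}$. This sequence tends to the only weakly efficient point, $0$, exactly when $\sum_k1/\lambda_k=+\infty$, which is the classical condition of the scalar theory \cite{Bacak2013, Guler1991}.

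\begin{thebibliography}{99}

\bibitem{Bacak2013}
Ba\v{c}\'ak, M.: The proximal point algorithm in metric spaces.
\newblock Israel J. Math. \textbf{194}(2), 689--701 (2013). arXiv:1206.7074.

\bibitem{BCLMS2024}
Bento, G.C., Cruz~Neto, J.X., Lopes, J.O., Mordukhovich, B.S., Silva~Filho, P.R.: A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces.
\newblock arXiv:2403.09922 (2024).

\bibitem{BCLSS2018}
Bento, G.C., Cruz~Neto, J.X., L\'opez, G., Soubeyran, A., Souza, J.C.O.: The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem.
\newblock SIAM J. Optim. \textbf{28}(2), 1104--1120 (2018).

\bibitem{BCM2018}
Bento, G.C., Cruz~Neto, J.X., Meireles, L.V.: Proximal point method for locally Lipschitz functions in multiobjective optimization of Hadamard manifolds.
\newblock J. Optim. Theory Appl. \textbf{179}(1), 37--52 (2018).

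\bibitem{BCNS2014}
Bento, G.C., Cruz~Neto, J.X., Soubeyran, A.: A proximal point-type method for multicriteria optimization.
\newblock Set-Valued Var. Anal. \textbf{22}(3), 557--573 (2014).

\bibitem{BFP2015}
Bento, G.C., Ferreira, O.P., Pereira, Y.R.L.: Proximal point method for vector optimization on Hadamard manifolds.
\newblock arXiv:1512.06081 (2015).

\bibitem{BIS2005}
Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization.
\newblock SIAM J. Optim. \textbf{15}(4), 953--970 (2005).

\bibitem{BH1999}
Bridson, M.R., Haefliger, A.: Metric spaces of non-positive curvature.
\newblock Springer-Verlag, Berlin (1999).

\bibitem{FTY2026}
Fan, Z., Tang, L., Yang, X.: An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria.
\newblock arXiv:2611.22361 (2026).

\bibitem{FO2002}
Ferreira, O.P., Oliveira, P.R.: Proximal point algorithm on Riemannian manifolds.
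\newblock Optimization \textbf{51}(2), 257--270 (2002).

\bibitem{Guler1991}
G\"uler, O.: On the convergence of the proximal point algorithm for convex minimization.
\newblock SIAM J. Control Optim. \textbf{29}(2), 403--419 (1991).

\bibitem{TFY2023}
Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method.
\newblock Optim. Lett. \textbf{17}, 333--350 (2023). arXiv:2010.08217.

\end{thebibliography}

\end{document}
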